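\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{claim}{Claim}
\newtheorem{ass}{Assumption}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dg}{{\rm dg}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tod}{\stackrel{\rm d}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}
\title{Statistical Inference for the Logarithmic Spatial Heteroskedasticity Model with Inliers and an Estimated Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{15truecm}
{\bf Abstract.}
The logarithmic spatial heteroscedasticity (log-SHE) model of Su, Zhu and Zhu describes spatial dependence in variance. Its asymptotic theory uses a moment condition that fails for normal errors. It also treats the data as observed, although the model is fitted to residuals. This paper addresses both restrictions. We first prove that the maximum likelihood (ML) estimator is asymptotically normal and efficient under normal errors, with no mixing or distance conditions. We then show that this conclusion is false for residuals. Subtracting a root-$n$ consistent estimate of the mean can cause the spatial parameter to be underestimated by more than $n^{-a}$, with $a>0$ arbitrarily small. Finally, for local spatial weights, we construct a trimmed ML estimator from regression residuals that is asymptotically equivalent to the ML estimator with known mean. Any first step whose rate is polynomially faster than $n^{-1/4}$ may be used. For unknown symmetric error laws, the same device recovers the optimal generalized method of moments estimator of all parameters but the intercept, and gives chi-square tests. The effect of an estimated spatial lag in the mean is obtained explicitly.
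\end{minipage}
\end{center}

\section{Introduction}
Spatial data are often dependent in variance as well as in mean. Inference for the mean is well developed through the spatial autoregressive (SAR) model (Kelejian and Prucha, 2001; Lee, 2004, 2007). Models for the variance are more recent, and Otto et al.\ (2023) review them.

Extending the model of Sato and Matsuda (2017), Su, Zhu and Zhu (2023; hereafter SZZ) introduce the log-SHE model
\begin{equation}\label{model}
Y={\rm diag}(H)^{1/2}V,\qquad \log(H)=Z\gamma+(I_n-\A(\rho))\log(Y^2).
\end{equation}
Here $Y=(y_1,\dots,y_n)'$, the errors $V=(v_1,\dots,v_n)'$ are independent and identically distributed (i.i.d.), $Z$ is an $n\times K$ matrix of exogenous variables, and $\A(\rho)$ is a function of a spatial weight matrix $M$. The main results of SZZ are the consistency and asymptotic normality of the maximum likelihood (ML) estimator under normal errors (their Theorems 1--2), and of generalized method of moments (GMM) estimators (their Theorems 3--5).

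These results have two limitations. Both come from \emph{inliers}, that is, observations close to zero. First, Assumption 6(ii) of SZZ requires $\E\exp(6c_a|\log v_i^2|)<\infty$, where $c_a$ is at least as large as $\|\A(\rho_0)^{-1}\|_\infty$ and $\|\A(\rho_0)^{-1}-I_n\|_\infty$. Thus $c_a\ge1/2$, and $\E|v_i|^{-6}$ must be finite. This fails for normal errors, so no model satisfies the hypotheses of their ML theorems. It also excludes the other two error laws in their simulations. Second, $Y$ is taken to be observed, whereas in their application it is replaced by the residuals of a spatial mean model.

This paper makes three contributions. First, we prove asymptotic normality and efficiency of the ML estimator under conditions that normal errors satisfy (Theorem \ref{thmml}). A GMM counterpart needs only $\E|v_i|^{-\eta}+\E|v_i|^{4+\eta}<\infty$ for some $\eta>0$ (Theorem \ref{thmgmm}).

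Second, we show that the ML theorem is false for residuals (Theorem \ref{thmfail}). Spatial feedback gives the density of $y_i$ a pole at zero. Far more than $\sqrt n$ observations are then smaller than the error of the fitted mean, and their logarithms are badly distorted. This destroys root-$n$ consistency even if only the sample mean is subtracted.

Third, our main result restores the known-mean limit law from residuals (Theorem \ref{thmtrim}). Simply deleting small residuals would select on the errors. We instead trim each term of the estimating equations according to the values that the neighbouring observations take \emph{after the errors in that term have been removed from them}. The trimmed equations are smooth in the data and exactly unbiased at $Y$.

A related strand of work studies non-Gaussian likelihoods for SAR models with an observed dependent variable (Robinson, 2010; Jin and Wang, 2023; Debarsy et al., 2025). The local part of Theorem \ref{thmml} is of this familiar type. Its global part needs a different argument, because the expected log-likelihood can be $-\infty$. For log-GARCH time series, Francq et al.\ (2013) and Francq and Sucarrat (2018) treat inliers in observed data. The removal of small residuals before taking logarithms is suggested by Davidian and Carroll (1987), and vanishing trimming is standard in adaptive estimation (Bickel, 1982). The orthogonality of mean and variance parameters under symmetry appears in Engle (1982). We have not found Theorem \ref{thmfail}, Theorem \ref{thmtrim}, or our trimming rule in the literature.

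Section \ref{secmodel} gives the model and the basic conditions. Section \ref{secest} treats estimation, Section \ref{sectest} treats testing, and Section \ref{seccon} concludes. The appendices contain lemmas, formulas, and proofs.

The index $n$ is mostly suppressed. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L_p$-norm, and $\dg(B)$ for the vector of diagonal entries of $B$. Scalar functions act entrywise on vectors. A matrix is \emph{summable} if its absolute row and column sums are bounded uniformly in $n$ and $\rho$. Its spectral norm is then bounded. The positive constants $c,C$ may change from line to line, and so may $\Lambda$, which denotes a quantity $C(\log n)^C$. ``With probability approaching one'' is abbreviated w.p.a.1.

\section{The log-SHE model}\label{secmodel}
\subsection{Model specification}
Let $\theta=(\rho,\gamma')'$ have true value $\theta_0$. Put $U=\log(Y^2)$, with entries $u_i$, and $\ve=\log(V^2)$. Model (\ref{model}) says that $y_i$ has the sign of $v_i$ and that
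\[
e(\theta):=\A(\rho)U-Z\gamma\quad\text{satisfies}\quad e(\theta_0)=\ve .
\]
SZZ single out three specifications:
\[
\A(\rho)=I_n-\rho M\ \text{(SAR)},\qquad (I_n-\rho M)^{-1}\ \text{(SMA)},\qquad {\rm Exp}(\rho M)\ \text{(SME)}.
\]
Write $\A(\rho)=[a_{ij}(\rho)]$, $B(\rho)=\A(\rho)^{-1}=[b_{ij}(\rho)]$, and $G(\rho)=-\dot\A(\rho)B(\rho)$, where a dot denotes differentiation. An omitted argument means the true value. Let $m_\ve$ and $\sigma_\ve^2$ be the mean and variance of $\ve_i$, and define
\[
\Delta(\theta)=\E e(\theta)-m_\ve1_n,\qquad S(\rho)=\sigma_\ve^{-2}\Var(e(\theta))=\A(\rho)BB'\A(\rho)' .
\]

\subsection{Regularity conditions}
\begin{ass}\label{assA}
(i) $\Theta=\Theta_\rho\times\Theta_\gamma$ is compact, $\Theta_\rho$ is an interval, and $\theta_0$ is interior.
(ii) $\A(\rho)$ is non-singular and three times continuously differentiable. The matrices $B(\rho)$, $\A(\rho)$ and the three derivatives are summable.
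(iii) $Z$ is non-random, and its rows satisfy $\sum_i\exp(\eta|Z_i|)=O(n)$ for some $\eta>0$.
\end{ass}

\begin{ass}\label{assV}
The $v_i$ are i.i.d.\ with a law free of $n$. Moreover, $\E v_i^2=1$, $\sigma_v^2:=\Var(v_i^2)>0$, and $\E|v_i|^{-\eta}+\E|v_i|^{4+\eta}<\infty$ for some $\eta>0$.
\end{ass}

\begin{ass}\label{assI}
For large $n$, all $t\in\R$ and all $\theta\in\Theta_\rho\times\R^K$,
\[
|S(\rho)-tI_n|^2+|\Delta(\theta)|^2\ge cn|\theta-\theta_0|^2 .
\]
\end{ass}

Assumption \ref{assV} holds for the standardized normal, mixed normal, and uniform laws. Assumption \ref{assI} is an identification condition. The next result shows that it is automatic for the three specifications.

\begin{prop}\label{propver}
Consider the SAR, SMA, or SME type, with $\Theta_\rho\subset(-1,1)$ for the first two. Let $M=[m_{ij}]$ be non-negative and row-standardized with zero diagonal. Suppose Assumptions \ref{assA}(i), \ref{assA}(iii) and \ref{assV} hold, $Z'Z\ge cnI_K$, and
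\begin{equation}\label{Mcond}
|M|^2\ge cn,\qquad \max_j\sum_i[M^l]_{ij}\le Cl^C\quad(l\ge1).
\end{equation}
Then Assumptions \ref{assA}(ii) and \ref{assI} hold. Condition (\ref{Mcond}) holds if the units lie in $\R^r$ at mutual distances at least one and $m_{ij}\le C\,{\rm dist}(i,j)^{-r_0}$ with $r_0>2r$.
\end{prop}

For comparison, Assumption 13(iii) of SZZ requires $r_0>65r$. Our results hold along every sequence of designs obeying the stated bounds. By conditioning, they therefore cover a random $Z$ that is independent of $V$ and obeys these bounds in probability. No mixing of $Z$ is needed.

\section{Estimation}\label{secest}
The first two subsections assume that $Y$ is observed. The last two use residuals.

\subsection{ML estimation}
Let $v_i\sim N(0,1)$. Up to a term free of $\theta$, the log-likelihood is
\[
\ell(\theta)=\frac12\sum_i\{e_i(\theta)-\exp e_i(\theta)\}+\log|\det\A(\rho)|.
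\]
Let $\hat\theta_{ML}$ maximize $\ell$ over $\Theta$. Put
\[
\psi(x)=\ee^x-1,\qquad \xi(x)=x-m_\ve,\qquad \mu(\theta)=G(\rho)(Z\gamma+m_\ve1_n).
\]
Since $-\dot\A(\rho)U=\mu(\theta)+G(\rho)\xi(e(\theta))$, the score $\dot\ell(\theta)$ has components
\begin{equation}\label{score}
\begin{split}
\partial_\rho\ell&=\frac12\sum_i\mu_i\psi(e_i)+\frac12\sum_iG_{ii}(\psi\xi-2)(e_i)+\frac12\sum_{i\ne j}G_{ij}\psi(e_i)\xi(e_j),\\
\partial_\gamma\ell&=\frac12\sum_iZ_i\psi(e_i),
\end{split}
\end{equation}
with everything evaluated at $\theta$. Let $\Sigma=\Var(\dot\ell(\theta_0))$, which is given in (\ref{Sigma}).

\begin{thm}\label{thmml}
Suppose Assumptions \ref{assA} and \ref{assI} hold and the $v_i$ are i.i.d.\ $N(0,1)$. Then the eigenvalues of $\Sigma/n$ are bounded away from zero and infinity, and
\[
\hat\theta_{ML}-\theta_0=\Sigma^{-1}\dot\ell(\theta_0)+o_p(n^{-1/2}),\qquad \Sigma^{1/2}(\hat\theta_{ML}-\theta_0)\tod N(0,I_{K+1}).
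\]
Moreover, $\ell(\theta_0+a/\sqrt n)-\ell(\theta_0)=a'\dot\ell(\theta_0)/\sqrt n-a'\Sigma a/(2n)+o_p(1)$, uniformly for bounded $a$.
\end{thm}

The last statement is local asymptotic normality. If $\Sigma/n\to\Sigma_*$, the convolution theorem (van der Vaart, 1998, Chapters 8--9) says that the limit law of any regular estimator is $N(0,\Sigma_*^{-1})$ convolved with another law. So $\hat\theta_{ML}$ is efficient. Appendix \ref{appB} also shows that the information equality always holds, so the sandwich covariance of SZZ reduces to $\Sigma_*^{-1}$.

A uniform law of large numbers cannot give this theorem. In the SAR type, $\E\ell(\theta)=-\infty$ once $(\rho-\rho_0)G_{ij}\ge1/2$ for some $i\ne j$. We use tests instead, following Le Cam (1973).

\subsection{GMM estimation}
From now on the first column of $Z$ is $1_n$, and $\iota\in\R^{K+1}$ is the unit vector of the intercept. The moment vector of SZZ is
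\begin{equation}\label{Rdef}
R(\theta)=\big(\psi(e)'P_1\psi(e),\dots,\psi(e)'P_{K_p}\psi(e),\ \psi(e)'Q\big)',\qquad e=e(\theta),
\end{equation}
where $Q$ is $n\times K_q$. Let $\Omega=\Var(R(\theta_0))$ and $D=-\E\,\partial_\theta R(\theta_0)$.

\begin{ass}\label{assG}
The matrices $P_s$ are non-random and summable with zero diagonals, and $Q$ satisfies Assumption \ref{assA}(iii). The eigenvalues of $\Omega/n$ and $D'D/n^2$ are bounded away from zero.
\end{ass}

We work near a pilot estimator that can also be computed from residuals. Set
\[
L=\sqrt{\log n},\qquad \kappa_n=\exp(-\sqrt L).
\]
Let $\hat Y$ be $Y$ or a vector of residuals, and let $\tilde U$ have entries $\log(\hat y_i^2+n^{-1/4})$. Minimize
\begin{equation}\label{pilot}
|\A(\rho)\tilde U-Z\gamma|^2\big/|\det\A(\rho)|^{2/n}
\end{equation}
over $\Theta_\rho\times\R^K$, and let $\tilde e$ be $\A(\rho)\tilde U-Z\gamma$ at the minimizer. Put $\tilde m_k=n^{-1}\sum_i\exp\{k\min(\tilde e_i,L)\}$. Define $\tilde\theta$ by adding $\log\tilde m_1$ to the intercept of the minimizer, and let $\tilde\sigma_v^2=\tilde m_2/\tilde m_1^2-1$. This is the two-step estimator of Sato and Matsuda (2017), with a cap and with an offset in the spirit of Fuller (1996).

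\begin{prop}\label{proppilot}
Suppose Assumptions \ref{assA}--\ref{assI} hold and $|\hat Y-Y|^2=O_p(\sqrt n)$. Then $\tilde\theta-\theta_0=O_p(\ee^{-L})=o_p(\kappa_n)$ and $\tilde\sigma_v^2=\sigma_v^2+o_p(1)$.
\end{prop}

Let $\tilde\Theta=\{\theta\in\Theta:|\theta-\tilde\theta|\le\kappa_n\}$, and let $\tilde\Omega$ be formula (\ref{Omega}) evaluated at $\tilde\sigma_v^2$. The optimal GMM estimator $\hat\theta_{OGMM}$ minimizes $R(\theta)'\tilde\Omega^{-1}R(\theta)$ over $\tilde\Theta$. Write $\Sigma_G=D'\Omega^{-1}D$.

\begin{thm}\label{thmgmm}
Suppose Assumptions \ref{assA}--\ref{assG} hold. Then
\[
\hat\theta_{OGMM}-\theta_0=\Sigma_G^{-1}D'\Omega^{-1}R(\theta_0)+o_p(n^{-1/2}),
\]
and $\Sigma_G^{1/2}(\hat\theta_{OGMM}-\theta_0)\tod N(0,I_{K+1})$.
\end{thm}

SZZ minimize over all of $\Theta$ and ask only that $\tr(P_s)=0$. On the other hand, their Assumption 14 requires at least $\E|v_i|^{-12}+\E|v_i|^{12}<\infty$.

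\subsection{The issues of residual-based estimation}
Suppose that we observe $\bar y_i=\beta_0+y_i$ and use the residuals $\hat y_i=\bar y_i-\hat\beta$. Take the SAR type with $Z=1_n$ and $\Theta_\rho\subset(-1,1)$. Let $(\hat\rho_R,\hat\gamma_R)$ maximize $\ell$, computed from $\hat Y$, over $\Theta_\rho\times\R$.

\begin{thm}\label{thmfail}
Let the $v_i$ be i.i.d.\ $N(0,1)$, and let $dM$ be the adjacency matrix of a simple $d$-regular graph, with $d$ fixed. Let $\rho_0$ be interior to $\Theta_\rho$, with $0<\rho_0\le2/3$, or with $0<\rho_0<1$ if $d=1$. Suppose $\sqrt n|\hat\beta-\beta_0|$ is bounded away from zero and infinity in probability, and $\hat\beta$ is a multiple of $n^{-k_0}$ for some fixed $k_0$. Put
\[
\nu_n=\sum_kn^{-1/(2b_{kk})}.
\]
Then $P(\hat\rho_R<\rho_0-\epsilon_n)\to1$ for every positive sequence $\epsilon_n=o(n^{-1}\nu_n\log n)$. One may take
\[
\epsilon_n=n^{-d/(2d+2\rho_0^2)},\qquad\text{and}\qquad \epsilon_n=n^{-(1-\rho_0^2)/2}\ \text{ if }d=1 .
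\]
In particular, $\sqrt n(\hat\rho_R-\rho_0)\to-\infty$ in probability.
\end{thm}

The last condition on $\hat\beta$ only says that it is recorded with finite precision. The sample mean, rounded to a multiple of $1/n$, satisfies both conditions. Rook weights on a torus correspond to $d=4$. Condition (\ref{Mcond}) holds for every regular graph of fixed degree, so Theorem \ref{thmml} applies in this setting when $\beta_0$ is known.

\subsection{Trimmed estimation}
Consider the general mean model
\[
\bar Y=\lambda_0W\bar Y+X\beta_0+Y,\qquad \hat Y=\bar Y-\hat\lambda W\bar Y-X\hat\beta ,
\]
with non-random $W$ and $X$. It includes ordinary regression and the spatial Durbin model used by SZZ. Put $\Gamma=W(I_n-\lambda_0W)^{-1}$.

\begin{ass}\label{assM}
(i) The law of $v_i$ is symmetric about zero.
(ii) $|X|^2=O(n)$ and $|\hat\beta-\beta_0|=O_p(n^{-1/4-\eta})$ for some $\eta\in(0,1/4]$.
(iii) Either there is no spatial lag ($W=0$), or $\Gamma$ is summable, $|Y|^2=O_p(n)$, and $\hat\lambda-\lambda_0=O_p(n^{-1/2})$.
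\end{ass}

\begin{ass}\label{assN}
There are sets of units $N_i\ni i$ such that each set has at most $\Lambda$ elements, each unit lies in at most $\Lambda$ sets, and
$\sum_{k\notin N_i}(|a_{ik}(\rho)|+|\dot a_{ik}(\rho)|)\le1/n$ for all $i$ and $\rho$.
\end{ass}

The first-step estimators may depend on the data in any way. For the SAR type with at most $\Lambda$ non-zero weights in each row and column, Assumption \ref{assN} holds with $N_i$ consisting of $i$ and its neighbours. For all three types, it holds in the metric setting of Proposition \ref{propver} when the weights have bounded range. There one takes balls of radius $C\log n$, since the power series converge geometrically.

Each coordinate of (\ref{score}) and (\ref{Rdef}) is a sum of at most three \emph{forms}
\begin{equation}\label{form}
\sum_ip_i(\theta)g(e_i(\theta))\qquad\text{or}\qquad\sum_{i\ne j}p_{ij}(\theta)g(e_i(\theta))\tilde g(e_j(\theta)).
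\end{equation}
The coefficients are non-random, and $\E g(\ve_i)=\E\tilde g(\ve_i)=0$. We index the terms by $J=(i)$ or $J=(i,j)$, and put $N_J=\bigcup_{i\in J}N_i$.

Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $\chi_L(x)=\chi(x/L)$. For a data vector $y$, define
\begin{equation}\label{omega}
\begin{split}
\check e_i(\theta)&=\sum_{k\in N_i}a_{ik}(\rho)\log y_k^2-Z_i'\gamma,\\
\omega_J(\theta)&=\prod_{k\in N_J}\chi_L\Big(\log y_k^2-\sum_{i\in J}b_{ki}(\rho)\check e_i(\theta)\Big).
\end{split}
\end{equation}
We trim a term of (\ref{form}) in two steps:
\begin{itemize}
\item[(1)] Replace each factor $g(e_i)$ by $g_L(\check e_i)$, where $g_L=\chi_L\cdot(g-c_g)$. For ML, $c_g=\E(\chi_Lg)(\ve_i)/\E\chi_L(\ve_i)$ is a known constant. For GMM, $c_g=0$.
\item[(2)] Multiply the term by $\omega_J(\theta)$. Set it to zero if $y_k=0$ for some $k\in N_J$.
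\end{itemize}
Call the resulting vectors $\dot\ell^T(\theta,y)$ and $R^T(\theta,y)$. With the pilot computed from $\hat Y$, define
\[
\hat\theta_{TML}=\arg\min_{\theta\in\tilde\Theta}|\dot\ell^T(\theta,\hat Y)|^2,\qquad
\hat\theta_{TGMM}=\arg\min_{\theta\in\tilde\Theta}R^T(\theta,\hat Y)'\tilde\Omega^{-1}R^T(\theta,\hat Y).
\]

The subtraction inside $\omega_J$ is the essential point. At the true value, it removes the errors of the term from each $u_k$, so that the weight is independent of them. Together with step (1), it still makes the term vanish whenever an observation that it uses is very small.

Let $\varpi=\A(\rho_0)\dg(\Gamma)$. Below, $\hat\theta_{ML}$ and $\hat\theta_{OGMM}$ are the infeasible estimators computed from $Y$.

\begin{thm}\label{thmtrim}
Suppose Assumptions \ref{assA}--\ref{assI} and \ref{assM}--\ref{assN} hold.

(i) If $v_i\sim N(0,1)$, then
\[
\hat\theta_{TML}=\hat\theta_{ML}-(\hat\lambda-\lambda_0)\,\Sigma^{-1}(\mu+2\dg(G),Z)'\varpi+o_p(n^{-1/2}).
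\]
In particular, if $W=0$, then $\Sigma^{1/2}(\hat\theta_{TML}-\theta_0)\tod N(0,I_{K+1})$.

(ii) If Assumption \ref{assG} holds, then there are constants $\tau_n=O(\ee^{-cL})$ such that
\[
\hat\theta_{TGMM}=\hat\theta_{OGMM}+\tau_n\iota-2(\hat\lambda-\lambda_0)\,\Sigma_G^{-1}D'\Omega^{-1}(0',\varpi'Q)'+o_p(n^{-1/2}).
\]

If $\varpi$ is a multiple of $1_n$, the terms in $\hat\lambda-\lambda_0$ affect only the intercept.
\end{thm}

Thus, under normal errors, an unknown regression mean causes no asymptotic loss. This includes the setting of Theorem \ref{thmfail}, with the same residuals. For an unknown error law, the same holds for the GMM estimators of $\rho$ and the slopes.

The vector $\varpi$ is a multiple of $1_n$ if $W=0$, or if $W$ and $M$ are row-standardized adjacency matrices of vertex-transitive graphs. In general, the infeasible estimators depend only on the $|y_i|$. So if $\sqrt n(\hat\lambda-\lambda_0)$ has a fixed normal limit given the $|y_i|$, the two random terms in each expansion are asymptotically independent and their variances add.

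\section{Testing}\label{sectest}
Consider $H_0:\mathbb G(\theta_0)=0$, where $\mathbb G$ is a continuously differentiable $c_g$-dimensional function that does not involve the intercept. Assume that its Jacobian $\dot{\mathbb G}$ has rank $c_g$ at $\theta_0$. Let $\hat D=-\partial_\theta R^T$, and define the Wald and overidentification statistics
\[
T_{Wald}=\mathbb G'\{\dot{\mathbb G}(\hat D'\tilde\Omega^{-1}\hat D)^{-1}\dot{\mathbb G}'\}^{-1}\mathbb G,\qquad
T_{over}=(R^{T})'\tilde\Omega^{-1}R^T .
\]
Everything is evaluated at $\hat\theta_{TGMM}$ and $\hat Y$.

\begin{thm}\label{thmtest}
Suppose Assumptions \ref{assA}--\ref{assN} hold and $\varpi$ is a multiple of $1_n$. Then $T_{Wald}\tod\chi^2(c_g)$ under $H_0$. If $K_p+K_q>K+1$, then $T_{over}\tod\chi^2(K_p+K_q-K-1)$.
\end{thm}

\section{Concluding remarks}\label{seccon}
When $Y$ is observed, inliers do not prevent the ML estimator of the log-SHE model from being asymptotically normal and efficient. When $Y$ is replaced by residuals, they can destroy root-$n$ consistency. The trimming rule (\ref{omega}) repairs this without a first-order loss of information.

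Some questions remain. Theorem \ref{thmfail} is a lower bound on the error, and we do not prove that it is the exact order. Theorem \ref{thmtrim} needs symmetric errors and does not cover general weights with polynomial decay. Its GMM intercept is consistent, but $\tau_n$ need not be $o(n^{-1/2})$. Finally, $L$ and $\kappa_n$ were chosen for the asymptotic argument, and we have not studied their choice in finite samples.

\begin{appendices}
\section{}\label{appA}
This appendix contains four lemmas. Assumptions \ref{assA}--\ref{assV} are in force for the last three. We often use that $\Lambda\kappa_n\to0$, $\ee^{-cL}=o(\kappa_n)$, and $\Lambda\ee^{CL}=n^{o(1)}$. Let $\Theta_n=\{\theta:|\theta-\theta_0|\le2\kappa_n\}$.

The first lemma follows from Burkholder's inequality. See Efron and Stein (1981) for $p=2$, and Wu (2005) and Jiang et al.\ (2025, Theorem 3.1) for general $p$.

\begin{lem}\label{lemES}
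Let $T\in L_p$, $p\ge2$, be a function of independent variables. Let $T^{(l)}$ be obtained by replacing the $l$th variable by an independent copy. Then $\|T-\E T\|_p^2\le C_p\sum_l\|T-T^{(l)}\|_p^2$.
\end{lem}

All moments of $\ve_i$ are finite. Hence, if $T=\xi(\ve)'P\xi(\ve)+q'\xi(\ve)$ with $P$ summable and $|q|^2\le Cn$, then
\begin{equation}\label{LQ}
\|T-\E T\|_p\le C_p\sqrt n\qquad\text{for all }p\ge2 .
\end{equation}

\begin{lem}\label{lemtail}
Let $\bar u_k=|\ve_k|+\sum_l|b_{kl}|(1+|\ve_l|+|Z_l'\gamma_0|)$, so that $|u_k|\le\bar u_k$. Then $\sum_k\E\exp(c\bar u_k)=O(n)$. The event $\mathcal E=\{\max_k(\bar u_k+|Z_k|)\le C\log n\}$ holds w.p.a.1.
\end{lem}
\begin{proof}
Let $C_0$ bound the absolute row sums of $B$. For $x_l\ge0$, convexity gives
\[
\exp\Big(c\sum_l|b_{kl}|x_l\Big)\le1+C_0^{-1}\sum_l|b_{kl}|\exp(cC_0x_l).
\]
Sum over $k$, use the column sums of $B$, and take $c$ small. The Cauchy--Schwarz inequality handles the extra term $|\ve_k|$. Markov's inequality and Assumption \ref{assA}(iii) give the last statement.
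\end{proof}

From now on, $F$ denotes either $\dot\ell$, under the conditions of Theorem \ref{thmml}, or $R$, under Assumption \ref{assG}. For each of its forms, put
\[
\bar p_J=\sup_{\theta\in\Theta_n}\big\{|p_J(\theta)|+|\partial_\theta p_J(\theta)|+\kappa_n^{-1}|\partial_\theta p_J(\theta)-\partial_\theta p_J(\theta_0)|\big\}.
\]
The corresponding supremum for $G_{ij}(\rho)$ is at most a constant times
\[
|G_{ij}|+|\dot G_{ij}|+\kappa_n^{-1}\int_{|\rho-\rho_0|\le2\kappa_n}|\ddot G_{ij}(\rho)|\,d\rho ,
\]
and these numbers form a summable matrix. With Assumption \ref{assA}(iii), this gives
\begin{equation}\label{coef}
\max_i\sum_{J\ni i}\bar p_J\le\Lambda,\qquad \sum_J|p_J(\theta_0)|^p=O(n)\quad(p\ge1).
\end{equation}
Fix a non-random vector $u_*$ with bounded entries. Let $\partial_s$ denote the derivative at $s=0$ when $U$ is replaced by $U+su_*$, and let $\nabla=(\partial_\theta,\partial_s)$.

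\begin{lem}\label{lemform}
(i) $\Var(F(\theta_0))^{-1/2}F(\theta_0)$ is asymptotically standard normal.

(ii) $\sup_{\Theta_n}|\nabla F(\theta)-\E\nabla F(\theta_0)|=o_p(n)$.
\end{lem}
\begin{proof}
(i) We follow the martingale argument of Kelejian and Prucha (2001). By Appendix \ref{appB} and Assumption \ref{assG}, the eigenvalues of the variance are of exact order $n$. For any sequence of unit vectors $a$,
\[
a'F(\theta_0)=\sum_i\zeta_i'\Big(q_i+\sum_{j<i}P_{ij}\zeta_j\Big).
\]
Here $\zeta_i$ collects the variables $g(\ve_i)$. These vectors are i.i.d., centred, and in $L_p$ for some $p>2$. Also $\sum_i|q_i|^p=O(n)$, and $[|P_{ij}|]$ is summable. The summands are martingale differences, and their $p$th absolute moments add up to $O(n)$ by Minkowski's inequality.

Their conditional variances add up to a constant plus
\[
\sum_jq_j^{*\prime}\zeta_j+\sum_{j\ne k}\zeta_j'P^*_{jk}\zeta_k+\sum_j\zeta_j'P_{jj}^*\zeta_j ,
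\]
where $\sum_j|q_j^*|^2=O(n)$ and $[|P_{jk}^*|]$ is summable. The first two sums have variance $O(n)$. The third has independent, uniformly integrable terms, so it equals its mean up to $o_p(n)$. Thus the standardized martingale satisfies Lyapunov's condition, and its conditional variance tends to one in probability. These two facts imply asymptotic normality (Hall and Heyde, 1980, Corollary 3.1).

(ii) On $\mathcal E$, the first two derivatives of $e_i(\theta)$ are at most $\Lambda$. So $|e_i(\theta)-\ve_i|\le\Lambda\kappa_n\le1$ on $\Theta_n$. Each $g$ and its first two derivatives at $e_i(\theta)$ are then at most $\Lambda(1+v_i^2)$. With $w_J=\prod_{i\in J}(1+v_i^2)$, we obtain
\[
\sup_{\Theta_n}|\nabla F(\theta)-\nabla F(\theta_0)|\le\Lambda\kappa_n\sum_J\bar p_Jw_J=o_p(n).
\]
At $\theta_0$, the only random coordinate of $\nabla e_i$ is $-\mu_i-\sum_lG_{il}\xi(\ve_l)$. Replace $\ve_l$ by an independent copy. In $L_2$, the term $J$ of $\nabla F(\theta_0)$ changes by at most $\Lambda\bar p_J$ if $l\in J$, and by at most $C\bar p_J\sum_{i\in J}|G_{il}|$ otherwise. By (\ref{coef}) and Lemma \ref{lemES}, its entries have variance at most $\Lambda n$.
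\end{proof}

\begin{lem}\label{lemlin}
Let $\theta^*=\theta_0+o(\kappa_n)$ and $\tilde\theta=\theta_0+o_p(\kappa_n)$. Let $\Psi$ be a continuously differentiable random map with $\Psi(\theta^*)=O_p(\sqrt n)$ and $\sup_{\Theta_n}|\partial_\theta\Psi+D|=o_p(n)$. Let $\tilde\Omega=\Omega+o_p(n)$ be symmetric, and let the eigenvalues of $\Omega/n$ and $D'D/n^2$ be bounded away from zero and infinity. Then any minimizer $\hat\theta$ of $\Psi'\tilde\Omega^{-1}\Psi$ over $\tilde\Theta$ satisfies
\begin{align*}
\hat\theta-\theta^*&=(D'\Omega^{-1}D)^{-1}D'\Omega^{-1}\Psi(\theta^*)+o_p(n^{-1/2}),\\
\Psi(\hat\theta)&=\Psi(\theta^*)-D(\hat\theta-\theta^*)+o_p(\sqrt n).
\end{align*}
\end{lem}
\begin{proof}
W.p.a.1, $\theta^*\in\tilde\Theta\subset\Theta_n$, so $|\Psi(\hat\theta)|\le C|\Psi(\theta^*)|$. Also $\Psi(\hat\theta)=\Psi(\theta^*)-\{D+o_p(n)\}(\hat\theta-\theta^*)$. This gives $\hat\theta-\theta^*=O_p(n^{-1/2})$ and the second expansion. Hence $\hat\theta$ is interior w.p.a.1, and its first-order condition gives the first expansion.
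\end{proof}

\section{}\label{appB}
This appendix computes $\Sigma$ and $\Omega$. For normal errors, $\ve_i$ has density proportional to $\exp\{(x-\ee^x)/2\}$, and $\sigma_\ve^2=\pi^2/2$. Integration by parts gives $\E(\psi g)=2\E\dot g$, where all functions are evaluated at $\ve_i$. Therefore
\[
\E\psi^2=\E\psi\xi=2,\qquad \E\psi\xi^2=0,\qquad \E\psi^2\xi=4,\qquad \E\psi^2\xi^2=\pi^2+8 .
\]
For $a=(a_0,a_1')'$, formula (\ref{score}) now yields
\begin{equation}\label{Sigma}
a'\Sigma a=\frac12\big|a_0(\mu+2\dg(G))+Za_1\big|^2+a_0^2\Big\{\frac{\pi^2}4|G|^2+\tr(G^2)-2|\dg(G)|^2\Big\}.
\end{equation}
Differentiating $\ell$ twice gives
\begin{align*}
-a'\ddot\ell(\theta_0)a={}&\frac12\sum_iv_i^2\{a_0\mu_i+a_0(G\xi(\ve))_i+Z_i'a_1\}^2\\
&+a_0^2\Big\{\frac12\psi(\ve)'\ddot\A U-\tr(\ddot\A B)+\tr(G^2)\Big\}.
\end{align*}
Since $\E v_i^2\xi=2$ and $\E v_i^2\xi^2=\pi^2/2$, its expectation is again (\ref{Sigma}). So $-\E\ddot\ell(\theta_0)=\Sigma$.

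Clearly $|\Sigma|=O(n)$. The braces in (\ref{Sigma}) are at least $(\pi^2/4-1)|G|^2$, and hence
\[
a'\Sigma a\ge c\{|a_0\mu+Za_1|^2+a_0^2|G+G'|^2\}\ge cn|a|^2 .
\]
The last step is Assumption \ref{assI} with $t=1$, as $\theta\to\theta_0$ in the direction $a$.

Finally, because each $P_s$ has zero diagonal,
\begin{equation}\label{Omega}
\Omega=\begin{bmatrix}\sigma_v^4\big[\tr\{P_s(P_t+P_t')\}\big]_{s,t}&0\\0&\sigma_v^2Q'Q\end{bmatrix}.
\end{equation}
Both $|\Omega|$ and $|D|$ are $O(n)$.

\section{}\label{appC}
This appendix proves the propositions and theorems in the order of their statement.

\begin{proof}[{\bf Proof of Proposition \ref{propver}}]
Under (\ref{Mcond}), the row and column sums of $M^l$ grow at most polynomially. The power series for $\A$, $B$ and the derivatives therefore give Assumption \ref{assA}(ii).

We next show that $|S(\rho)-tI_n|^2\ge cn(\rho-\rho_0)^2$. Write $S(\rho)=\Phi\Phi'$ with $\Phi=\A(\rho)B$. The minimum over $t$ is $n$ times the variance of the eigenvalues of $S(\rho)$. These lie in a fixed compact subset of $(0,\infty)$, so replacing $\Phi$ by $\Phi^{-1}$ changes the minimum by a bounded factor. It is thus enough to treat, for $\rho_1<\rho_2$ in $\Theta_\rho$,
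\[
\Phi={\rm Exp}((\rho_2-\rho_1)M)\qquad\text{and}\qquad\Phi=(I_n-\rho_1M)(I_n-\rho_2M)^{-1}.
\]
In the first case, and in the second if $\rho_2\ge0$, we have $\Phi\ge I_n+(\rho_2-\rho_1)M$ entrywise. The off-diagonal entries of $\Phi\Phi'$ then give the bound.

In the remaining case, $x_k=-\rho_k\in(0,1)$. We have $|\Phi\Phi'-tI_n|=|\Phi'\Phi-tI_n|\ge c|T|$, where
\[
T=t_0I_n+t_1(M+M')+t_2M'M,\qquad t_k=x_1^k-tx_2^k .
\]
Write $\tr(T)/n=t_0+q_0t_2$ and $\tr(M'T)/n=q_1t_1+q_2t_2$. Here $q_0\le1$, $q_1\ge c$, and $0\le q_2\le C$. Both expressions are $O(|T|/\sqrt n)$. Eliminating $t_0$ and $t_1$ from the identity $t_2-(x_1+x_2)t_1+x_1x_2t_0=0$ gives
\[
t_2\{1+(x_1+x_2)q_2/q_1-x_1x_2q_0\}=O(|T|/\sqrt n).
\]
The braces are at least $1-x_1x_2\ge c$. Hence every $t_k$ is $O(|T|/\sqrt n)$, and so is $x_1-x_2=t_1-x_2t_0$. This proves the bound.

Now $\Delta(\theta)=\{\A(\rho)-\A(\rho_0)\}\E U-Z(\gamma-\gamma_0)$ and $|\E U|^2=O(n)$. So $n|\gamma-\gamma_0|^2\le C\{|\Delta(\theta)|^2+n(\rho-\rho_0)^2\}$, and Assumption \ref{assI} follows.

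For the last statement, regard $M$ as the transition matrix of a Markov chain. A step of length at least $x$ has probability at most $Cx^{r-r_0}$. Half the mass of each row therefore lies on boundedly many units, which gives $|M|^2\ge cn$. A path from $i$ to $j\ne i$ in $l$ steps contains a step of length at least ${\rm dist}(i,j)/l$. Thus $[M^l]_{ij}\le Cl\{{\rm dist}(i,j)/l\}^{r-r_0}$. Since $r_0-r>r$, summation over $i$ gives (\ref{Mcond}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmml}}]
We first show that $|\hat\theta_{ML}-\theta_0|\le2n^{-1/8}$ w.p.a.1. The function $n^{-1}\log|\det\A(\rho)|$ is uniformly bounded and Lipschitz, and $\ell(\hat\theta_{ML})\ge\ell(\theta_0)\ge-Cn$ w.p.a.1. Since $\ee^x-x\ge\ee^x/2$, it follows that $\sum_i\exp e_i(\hat\theta_{ML})\le Cn$.

Take an $n^{-2}$-net of $\Theta$ with $O(n^{2K+2})$ points. On $\mathcal E$, moving from $\hat\theta_{ML}$ to the nearest net point $\theta$ changes each $e_i$ by at most $\Lambda n^{-2}$. Hence that point satisfies $\ell(\theta)\ge\ell(\theta_0)-1$ w.p.a.1.

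Fix a net point with $|\theta-\theta_0|\ge n^{-1/8}$, and let $T=|\xi(e(\theta))|^2-|\xi(e(\theta_0))|^2$. With $S=S(\rho)$,
\[
\E_{\theta_0}T=\sigma_\ve^2\tr(S-I_n)+|\Delta(\theta)|^2,\qquad \E_\theta T\le-\sigma_\ve^2\tr(S^{-1}-I_n).
\]
Since $\tr(S+S^{-1}-2I_n)\ge c|S-I_n|^2$, Assumption \ref{assI} shows that the first mean exceeds the second by at least $cn^{3/4}$. Let $\mathcal T$ be the event that $T$ exceeds their midpoint. Inequality (\ref{LQ}) applies under both laws, so a change of measure gives
\[
P_{\theta_0}\{\ell(\theta)\ge\ell(\theta_0)-1\}\le P_{\theta_0}(\mathcal T^c)+\ee\,P_\theta(\mathcal T)\le C_pn^{-p/4}.
\]
A union bound with $p>8K+8$ proves the assertion.

Thus $\hat\theta_{ML}\in\Theta_n$ and $\dot\ell(\hat\theta_{ML})=0$ w.p.a.1. By Lemma \ref{lemform}(ii) and Appendix \ref{appB}, $\ddot\ell=-\Sigma+o_p(n)$ uniformly on $\Theta_n$. Taylor's formula and Lemma \ref{lemform}(i) complete the proof.
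\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{proppilot}}]
The map $y\mapsto\log(y^2+n^{-1/4})$ is $n^{1/8}$-Lipschitz. Also $\log^2(1+n^{-1/4}/y_i^2)\le Cn^{-c/4}\exp(c|u_i|)$ for small $c$. By Lemma \ref{lemtail}, $|\tilde U-U|^2=O_p(n^{1-c})$. Assumption \ref{assI} implies $Z'Z\ge cnI_K$, so the minimizer of (\ref{pilot}) is $O_p(1)$.

Let $t(\rho)=(\det S(\rho))^{1/n}$ and $q(\theta)=|\xi(e(\theta))|^2/\{nt(\rho)\}$. Up to a constant factor, (\ref{pilot}) at $\theta+m_\ve\iota$ equals $q(\theta)+O_p(n^{-c})$, uniformly on bounded sets. On such sets, $q$ has Lipschitz constant $O_p(1)$. So (\ref{LQ}) and a net of mesh $1/n$ give $\sup|q-\E q|=O_p(n^{-1/4})$.

Let $x_1,\dots,x_n$ be the eigenvalues of $S(\rho)/t(\rho)$. They are bounded and their product is one. By Assumption \ref{assI},
\[
\E q(\theta)-\E q(\theta_0)=\frac{\sigma_\ve^2}n\sum_j(x_j-1-\log x_j)+\frac{|\Delta(\theta)|^2}{nt(\rho)}\ge c|\theta-\theta_0|^2 .
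\]
Hence the minimizer is $\theta_0+m_\ve\iota+O_p(n^{-c})$, and $|\tilde e-\xi(\ve)|^2=O_p(n^{1-c})$. For $k=1,2$, the map $x\mapsto\exp\{k\min(x,L)\}$ and its Lipschitz constant are bounded by $n^{o(1)}$. Therefore
\[
\tilde m_k=\E\{\min(v_i^2\ee^{-m_\ve},\ee^L)^k\}+O_p(n^{-c}).
\]
As $\E v_i^4<\infty$, this gives $\tilde m_1=\ee^{-m_\ve}+O_p(\ee^{-L})$ and $\tilde m_2=\ee^{-2m_\ve}\E v_i^4+o_p(1)$. Both statements follow.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmgmm}}]
Apply Lemma \ref{lemlin} with $\Psi=R$ and $\theta^*=\theta_0$, using Lemma \ref{lemform} and Proposition \ref{proppilot}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmfail}}]
Put $a_k=1/b_{kk}$ and $q=2\rho_0/d$, and write $k\sim i$ for neighbours. The matrix $B=\sum_l\rho_0^lM^l$ is symmetric and non-negative. Since $[M^2]_{kk}=1/d$ and $[M^l]_{kk}\le1/d$ for $l\ge1$,
\[
1+\rho_0^2/d\le b_{kk}\le1+\rho_0^2/\{d(1-\rho_0)\}.
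\]
If $d=1$, then $a_k=1-\rho_0^2$. In either case of the theorem, all $a_k$ lie in a fixed compact interval $\mathcal I\subset(0,1)$ on which $a+q>1$. This justifies the displayed choices of $\epsilon_n$, and gives $n^{1/2+c}\le\nu_n\le n^{1-c}$. The identity $B=I_n+\rho_0MB$ shows that each column of $B$ is largest on the diagonal, and hence that
\begin{equation}\label{maxpr}
a_kb_{kj}\le\rho_0\qquad(j\ne k).
\end{equation}

Let $\delta=\beta_0-\hat\beta$ and $x_k=\delta/y_k$, so that $\hat y_k=y_k(1+x_k)$. We may restrict attention to $\delta=\pm n^{-1/2}\ee^s$ with $|s|\le s_0$, for an arbitrary fixed $s_0$. In all expectations below, $\delta$ is a non-random number in this range.

\emph{The law of the inliers.} We have $|y_k|=\varsigma_k|v_k|^{1/a_k}$, where $\varsigma_k$ is a constant times $\prod_{j\ne k}|v_j|^{b_{kj}}$. Given $\{v_j\}_{j\ne k}$, the density of $|x_k|$ is
\begin{equation}\label{dens}
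2a_k(|\delta|/\varsigma_k)^{a_k}\,x^{-1-a_k}\,\varphi\big(\{|\delta|/(\varsigma_kx)\}^{a_k}\big),\qquad x>0,
\end{equation}
where $\varphi$ is the normal density. Since $\log\E|v_j|^t\le C|t|$ on compact subsets of $(-1,\infty)$,
\begin{equation}\label{prodmom}
\Big\|\prod_j|v_j|^{t_j}\Big\|_p\le C\ \text{ for some }p>1,\quad\text{if }\min_jt_j\ge-1+c\text{ and }\sum_j|t_j|\le C .
\end{equation}
By (\ref{maxpr}), this applies to $\varsigma_k^{-a_k(1+\eta)}$ for small $\eta\ge0$. Put $\varrho_i=\sum_{k\sim i}\min(1,|x_k|)$. The function $|v|^{2b_{ik}}\varphi(v)$ is bounded, and $\min(1,x)x^{-1-a}$ is integrable uniformly for $a\in\mathcal I$. So (\ref{dens}) and (\ref{prodmom}) give $\E(1+v_i^2+y_i^2)\varrho_i\le C\sum_{k\sim i}|\delta|^{a_k}$. As $\varrho_i$ increases with $|\delta|$,
\begin{equation}\label{count}
\sup_\delta\sum_i(1+v_i^2+y_i^2)\varrho_i=O_p(\nu_n).
\end{equation}

\emph{Uniformity in $\delta$.} Define the bounded constant $t_0=n^{-1}\{\sum_i\E u_i+2\tr G\}$, and let $X_i^*=v_i^2\{(MU)_i-t_0\}$. Consider a sum $T(s)=\sum_iX_i^*\Phi(x_i,(x_k)_{k\sim i})$, or the same sum without $X_i^*$. Suppose $\Phi$ and its first two derivatives in the variables $\log|x_k|$ are bounded. Replacing $v_l$ by a copy can change a sign in only $d+1$ terms, and it changes $u_k$ by $b_{kl}$ times the change in $\ve_l$. Lemma \ref{lemES} gives $\Var\,T(s)+\Var\,\dot T(s)\le Cn$. Integrating in $s$, we obtain
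\begin{equation}\label{unif}
\sup_{|s|\le s_0}|T(s)-\E T(s)|=O_p(\sqrt n)=o_p(\nu_n).
\end{equation}

\emph{The profile score.} Let $\hat u_i=\log\hat y_i^2$ and $z_i=\sum_km_{ik}\hat u_k$. Up to a constant, twice the profile log-likelihood is
\[
-n\log\sum_i\hat y_i^2\ee^{-\rho z_i}-\rho\sum_i\hat u_i+2\log\det(I_n-\rho M).
\]
It is concave, because $M$ is symmetric. Its derivative at $\rho=\rho_0-\epsilon_n$ has the sign of
\[
\mathcal H=\sum_i\hat y_i^2\ee^{-\gamma_0-\rho z_i}(z_i-t),\qquad t=\frac1n\Big\{\sum_i\hat u_i+2\tr G(\rho)\Big\}.
\]
It suffices to show that $\mathcal H<0$ w.p.a.1. We use three claims, which are proved afterwards.

\begin{claim}\label{cl1}
There is a smooth $\zeta:\R\to[0,1]$, equal to one near zero and with compact support in $\R\setminus\{-1\}$, with the following property. If $f(x)=\zeta(x)|1+x|^{-q}$ and $h(x)=\{f(x)+f(-x)\}/2-1$, then $\int_0^\infty h(x)x^{-1-a}dx\ge c$ for all $a\in\mathcal I$.
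\end{claim}
\begin{claim}\label{cl2}
W.p.a.1 no residual is zero, and $t_1:=\min(t,t_0)=t_0+o_p(n^{-1}\nu_n\log n)$.
\end{claim}
\begin{claim}\label{cl3}
Let $\Pi_i=(1+x_i)^2(1+x_i^2)^{-1}\prod_{k\sim i}f(x_k)$. Then $\sum_iX_i^*\Pi_i\le-c\nu_n\log n$ w.p.a.1.
\end{claim}

Let $\zeta_i=(1+x_i^2)^{-1}\prod_{k\sim i}\zeta(x_k)\in[0,1]$. Then $\zeta_i\hat y_i^2\ee^{-\gamma_0-\rho_0z_i}=v_i^2\Pi_i$. Replacing $t$ by $t_1$ can only increase $\mathcal H$, and $\ee^{-\rho z}(z-t_1)\le C$ for all $z$ w.p.a.1. Hence
\[
\mathcal H\le\sum_iv_i^2\Pi_i\ee^{\epsilon_nz_i}(z_i-t_1)+C\sum_i(1-\zeta_i)\hat y_i^2 .
\]
We have $(1-\zeta_i)\hat y_i^2\le2\delta^2+C(1+y_i^2)\varrho_i$, so the second sum is $O_p(\nu_n)$ by (\ref{count}). In the first sum, $\Pi_i\le C$, and $|z_i-(MU)_i|\le C\varrho_i$ whenever $\Pi_i>0$. Also $\epsilon_n\max_i|(MU)_i|=o_p(1)$. Thus dropping $\ee^{\epsilon_nz_i}$ costs $O_p(n\epsilon_n)$, replacing $t_1$ by $t_0$ costs $o_p(\nu_n\log n)$, and replacing $z_i$ by $(MU)_i$ costs $O_p(\nu_n)$. Therefore
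\[
\mathcal H\le\sum_iX_i^*\Pi_i+o_p(\nu_n\log n),
\]
which is negative w.p.a.1 by Claim \ref{cl3}.

It remains to check the remark on the sample mean. By (\ref{prodmom}), $\sum_i|y_i|^3=O_p(n)$. Also $n^{-1}\sum_iy_i^2\ge\exp(n^{-1}\sum_iu_i)\ge c$ w.p.a.1. Given the $|y_i|$, the signs are independent and symmetric, so the Berry--Esseen theorem gives the required condition on $\sqrt n|\hat\beta-\beta_0|$.
\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{cl1}}]
Twice the integral equals $\int_\R(f(x)-1)|x|^{-1-a}dx$, which is continuous in $a$. Let $\zeta$ increase to one on $\R\setminus\{-1\}$. The integral then increases to
\[
\int_\R\frac{|z|^{-q}-1}{|z-1|^{1+a}}\,dz=\int_{-1}^1\frac{(|z|^{-q}-1)(1-|z|^{q+a-1})}{(1-z)^{1+a}}\,dz ,
\]
where we substituted $1/z$ for $z$ on $|z|>1$. Since $a+q>1$, the limit lies in $(0,\infty]$. By compactness of $\mathcal I$, one $\zeta$ works for all $a$.
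\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{cl2}}]
Given $\varsigma_k$, the density of $y_k$ is symmetric and unimodal. So for every real $b$, $P(|y_k+b|\le x)\le P(|y_k|\le x)\le Cx^{a_k}$. Take a union bound over $k$ and the $O(n^{k_0})$ possible values of $\hat\beta$ near $\beta_0$. It gives $\min_k|\hat y_k|\ge n^{-C}$ w.p.a.1.

Fix $\eta\in(0,1/4)$. If $|1+x_k|>\eta$, then $\hat u_k-u_k\ge-C_\eta\min(1,|x_k|)$. By (\ref{count}), these units contribute at least $-O_p(\nu_n)$ to $\sum_k(\hat u_k-u_k)$.

For each other unit, $|y_k|\le1$, so $\hat u_k-u_k\ge-C\log n$. Bound the indicator of $|1+x_k|\le\eta$ by a smooth $[0,1]$-valued function supported on $|1+x_k|\le2\eta$. By (\ref{dens}) and (\ref{unif}), there are at most $C\eta\nu_n+o_p(\nu_n)$ such units, with $C$ free of $\eta$.

Since $\eta$ is arbitrary, the negative part of $\sum_k(\hat u_k-u_k)$ is $o_p(\nu_n\log n)$. Finally, $\sum_k(u_k-\E u_k)=O_p(\sqrt n)$ and $\tr G(\rho)-\tr G(\rho_0)=O(n\epsilon_n)$.
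\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{cl3}}]
By (\ref{unif}), it is enough to bound the expectation. Since $MU=G(\gamma_01_n+\ve)$, we have $\E X_i^*=\E(MU)_i+2G_{ii}-t_0$. Hence $\sum_i\E X_i^*=0$. Averaging over the signs turns $\Pi_i$ into $\prod_{k\sim i}\{1+h(|x_k|)\}$, where $|h(x)|\le C\min(1,x^2)$. We expand this product.

Choose $\vartheta$ with $1/2<\vartheta<1/(1+\rho_0)$. A term involving two distinct neighbours $k,l$ is at most $C|x_k|^{\vartheta a_k}|x_l|^{\vartheta a_l}$ in absolute value. By (\ref{maxpr}), each $|v_j|^{-1}$ appears here with exponent at most $\vartheta(1+\rho_0)<1$. By (\ref{prodmom}) and H\"older's inequality, the term contributes
\[
O(|\delta|^{\vartheta(a_k+a_l)})=o(|\delta|^{a_k}+|\delta|^{a_l}).
\]
All such terms together contribute $o(\nu_n)$.

For a single neighbour $k$, write $(MU)_i=G_{ik}\ve_k+(\text{a term free of }v_k)$ and
\[
\ve_k=2a_k(\log|\delta|-\log\varsigma_k-\log|x_k|).
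\]
The integrals $\int_0^\infty|h(x)|(1+|\log x|)x^{-1-a}dx$ are bounded on $\mathcal I$. So (\ref{dens}) and (\ref{prodmom}) give
\[
\E X_i^*h(|x_k|)=2a_kG_{ik}\log|\delta|\cdot\E v_i^2h(|x_k|)+O(|\delta|^{a_k}).
\]
Using $|\varphi(v)-\varphi(0)|\le C|v|^\eta$ in (\ref{dens}), with $\eta$ small, we get uniformly
\[
\E v_i^2h(|x_k|)=2a_k\varphi(0)|\delta|^{a_k}\Big\{\E(v_i^2\varsigma_k^{-a_k})\int_0^\infty h(x)x^{-1-a_k}dx+o(1)\Big\}.
\]
Jensen's inequality gives $\E(v_i^2\varsigma_k^{-a_k})\ge\exp\E\log(v_i^2\varsigma_k^{-a_k})\ge c$. By Claim \ref{cl1}, the last display is at least $c|\delta|^{a_k}$. Since $G_{ik}\ge1/d$ and $\log|\delta|=-\frac12\log n+O(1)$, summing over $i$ and $k\sim i$ proves the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmtrim}}]
For ML, set $\tau_n=0$. Here $c_g=O(\ee^{-cL})$, because $\E g(\ve_i)=0$ and $\ve_i$ has exponential tails. For GMM, uniformly in $|\tau|\le1$,
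\[
\E(\chi_L\psi)(\ve_i-\tau)=\ee^{-\tau}-1+O(\ee^{-cL}).
\]
The left side is continuous, so it has a root $\tau_n=O(\ee^{-cL})$. In both cases let $\theta^*=\theta_0+\tau_n\iota$. Then
\begin{equation}\label{centre}
e_i(\theta^*)=\ve_i-\tau_n,\qquad \E g_L(\ve_i-\tau_n)=0,\qquad p_J(\theta^*)=p_J(\theta_0).
\end{equation}
Let $F^T$ be the trimmed version of $F$, and take $u_*=\dg(\Gamma)$. We need three further claims.

\begin{claim}\label{cl4}
$F^T(\theta^*,Y)=F(\theta_0)+o_p(\sqrt n)$.
\end{claim}
\begin{claim}\label{cl5}
$\sup_{\Theta_n}|\nabla F^T(\theta,Y)-\E\nabla F(\theta_0)|=o_p(n)$.
\end{claim}
\begin{claim}\label{cl6}
$\sup_{\Theta_n}|\partial_\theta F^T(\theta,\hat Y)-\partial_\theta F^T(\theta,Y)|=o_p(n)$, and
\[
F^T(\theta^*,\hat Y)=F^T(\theta^*,Y)-2(\hat\lambda-\lambda_0)\,\partial_sF^T(\theta^*,Y)+o_p(\sqrt n).
\]
\end{claim}

Together they give $\partial_\theta F^T(\theta,\hat Y)=\E\,\partial_\theta F(\theta_0)+o_p(n)$ uniformly on $\Theta_n$, and
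\begin{equation}\label{final}
F^T(\theta^*,\hat Y)=F(\theta_0)-2(\hat\lambda-\lambda_0)\,\E\,\partial_sF(\theta_0)+o_p(\sqrt n).
\end{equation}
We have $\partial_se=\varpi$. The terms with $i\ne j$ contribute nothing to $\E\,\partial_sF(\theta_0)$, because one centred factor remains. Also $\E\dot\psi=1$, and the derivative of $\psi\xi$ has mean $2$ under normality. Hence
\[
\E\,\partial_s\dot\ell(\theta_0)=\tfrac12(\mu+2\dg(G),Z)'\varpi,\qquad \E\,\partial_sR(\theta_0)=(0',\varpi'Q)' .
\]
Both vectors are $O(n)$. Proposition \ref{proppilot} applies by (\ref{resid}) below. Now use Lemma \ref{lemlin}, with $D=\Sigma$ and $\tilde\Omega=\Omega=nI_{K+1}$ in the ML case. Comparison with Theorems \ref{thmml} and \ref{thmgmm} gives (i) and (ii). If $\varpi=b1_n$, the two vectors above are $b\Sigma\iota$ and $bD\iota$, which proves the last statement.
\end{proof}

We make two preparations for Claims \ref{cl4} and \ref{cl5}. First, view a trimmed term, without its coefficient, as a function of $\theta$, $(u_k)_{k\in N_J}$ and $(\check e_i)_{i\in J}$. It and its first two derivatives are bounded by $\Lambda\ee^{CL}=n^{o(1)}$. On $\mathcal E$, Assumption \ref{assN} gives $|\check e_i-e_i|+|\nabla\check e_i-\nabla e_i|\le\Lambda/n$. Replacing $\check e_i$ by $e_i$ therefore changes $F^T(\theta,Y)$ and $\nabla F^T(\theta,Y)$ by at most $n^{o(1)}$, uniformly on $\Theta_n$. We make this replacement in the next two proofs.

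Second, let $1_J$ be the indicator of $\max_{k\in N_J}\bar u_k>L/2$, and let $\pi_J=\E1_J$. By (\ref{coef}), Assumption \ref{assN}, and Lemma \ref{lemtail},
\begin{equation}\label{bad}
\max_k\sum_{J:\,k\in N_J}\bar p_J\le\Lambda,\qquad \sum_J\bar p_J\pi_J\le\Lambda\sum_kP(\bar u_k>L/2)\le\Lambda n\ee^{-cL}.
\end{equation}

\begin{proof}[{\bf Proof of Claim \ref{cl4}}]
Consider one form. Let $f_J$ be the product of the factors $g_L(\ve_i-\tau_n)$, $i\in J$, and let $f_J^0$ be the product of the original factors $g(\ve_i)$. The difference to be bounded is
\[
\sum_Jp_J(f_J-f_J^0)-T,\qquad T=\sum_Jp_Jf_J(1-\omega_J).
\]
By (\ref{centre}), the terms of the first sum are centred, and they are uncorrelated unless they involve the same units. Dominated convergence gives $\|f_J-f_J^0\|_2\to0$. By (\ref{coef}), the first sum is $o_p(\sqrt n)$.

At $\theta^*$, the $k$th argument of $\chi_L$ in $\omega_J$ is
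\[
(BZ\gamma_0)_k+\sum_{l\notin J}b_{kl}\ve_l+\tau_n\sum_{i\in J}b_{ki}.
\]
It does not involve $(\ve_i)_{i\in J}$. So $\omega_J$ is independent of $f_J$, and $\E T=0$ exactly. Its absolute value is at most $\bar u_k$, so $1-\omega_J\le1_J$.

Now replace $\ve_l$ by a copy $\ve_l'$. If $l\in J$, only $f_J$ changes. If $l\notin J$, only $\omega_J$ changes, and by at most
\[
C\sum_{k\in N_J}|b_{kl}|\,|\ve_l-\ve_l'|\,(1_J+1_J^{(l)}).
\]
Put $k_{Jl}=1\{l\in J\}+\sum_{k\in N_J}|b_{kl}|$. Independence and the Cauchy--Schwarz inequality give
\[
\|T-T^{(l)}\|_2\le C\sum_J\bar p_Jk_{Jl}\pi_J^{1/4}.
\]
By (\ref{bad}) and the summability of $B$, we have $\sum_J\bar p_Jk_{Jl}\le\Lambda$ and $\sum_lk_{Jl}\le\Lambda$. Lemma \ref{lemES}, two further applications of Cauchy--Schwarz, and (\ref{bad}) yield
\[
\Var(T)\le\Lambda\sum_J\bar p_J\pi_J^{1/2}\le\Lambda n\ee^{-cL}=o(n).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{cl5}}]
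Work on $\mathcal E$. Over $\Theta_n$, each argument of $\chi_L$ differs from its value at $\theta_0$ by at most $\Lambda\kappa_n\le1$. So if $1_J=0$, all cutoffs in the term $J$ equal one on $\Theta_n$ and have zero derivative. That term then differs from the untrimmed one only through the constants $c_g=O(\ee^{-cL})$. In every case, the gradients of both terms are at most $\Lambda\bar p_Jw_J$, as in Lemma \ref{lemform}. Thus
\[
\sup_{\Theta_n}|\nabla F^T(\theta,Y)-\nabla F(\theta)|\le\Lambda\sum_J\bar p_Jw_J(1_J+\ee^{-cL}).
\]
Since $\|w_J\|_2\le C$, (\ref{bad}) and Cauchy--Schwarz bound the mean of the right side by $\Lambda n\ee^{-cL}=o(n)$. Lemma \ref{lemform}(ii) finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Claim \ref{cl6}}]
We return to the original definition with $\check e_i$. The term $J$ depends only on $(y_k)_{k\in N_J}$. If it is non-zero, then $|\check e_i|\le2L$ for $i\in J$, and (\ref{omega}) forces $|\log y_k^2|\le CL$ for all $k\in N_J$. The term is therefore smooth in $y$ on all of $\R^n$. Its first two $y$-derivatives and its mixed $(\theta,y)$-derivatives are at most $\bar p_Jn^{o(1)}$. By (\ref{bad}), uniformly in $k$, $y\in\R^n$ and $\theta\in\Theta_n$,
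\begin{equation}\label{smooth}
|\partial_{y_k}F^T|+|\partial_{y_k}\partial_\theta F^T|+\sum_l|\partial_{y_k}\partial_{y_l}F^T|\le n^{o(1)}.
\end{equation}
By Assumption \ref{assM},
\begin{equation}\label{resid}
\begin{split}
\hat Y-Y&=-X(\hat\beta-\beta_0)-(\hat\lambda-\lambda_0)(\Gamma X\beta_0+\Gamma Y),\\
|\hat Y-Y|^2&=O_p(n^{1/2-2\eta}).
\end{split}
\end{equation}
The supremum in the claim is at most $n^{1/2+o(1)}|\hat Y-Y|=o_p(n)$. Taylor's formula and (\ref{smooth}) also give
\[
F^T(\theta^*,\hat Y)-F^T(\theta^*,Y)=\sum_k\phi_k(\hat y_k-y_k)+o_p(\sqrt n),\qquad \phi_k=\partial_{y_k}F^T(\theta^*,Y).
\]

The function $F^T$ is even in each coordinate of $y$. So $\phi_k$ is the sign of $y_k$ times a function of $(|y_1|,\dots,|y_n|)$. Given these absolute values, the signs are independent and symmetric. Computing conditional second moments, we find that
\[
\sum_k\phi_kX_k',\qquad\sum_k\phi_k(\Gamma X\beta_0)_k,\qquad\sum_{k\ne l}\Gamma_{kl}\phi_ky_l
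\]
are all $O_p(n^{1/2+o(1)})$, where $X_k'$ is the $k$th row of $X$. These sums do not involve the first-step estimators. After multiplication by the estimation errors in (\ref{resid}), they are $o_p(\sqrt n)$. What remains is
\[
-(\hat\lambda-\lambda_0)\sum_k\Gamma_{kk}y_k\phi_k=-2(\hat\lambda-\lambda_0)\,\partial_sF^T(\theta^*,Y),
\]
because $y_k\partial_{y_k}=2\partial_{u_k}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmtest}}]
By Claims \ref{cl5}--\ref{cl6} and Proposition \ref{proppilot}, $\hat D=D+o_p(n)$ and $\tilde\Omega=\Omega+o_p(n)$. Since $\mathbb G$ does not involve the intercept, Theorem \ref{thmtrim}(ii) gives $\mathbb G(\hat\theta_{TGMM})=\dot{\mathbb G}(\theta_0)(\hat\theta_{OGMM}-\theta_0)+o_p(n^{-1/2})$ under $H_0$. Theorem \ref{thmgmm} now gives the first limit.

Let $P_\perp$ be the orthogonal projection onto the complement of the column space of $\Omega^{-1/2}D$. Its rank is $K_p+K_q-K-1$. The second term on the right of (\ref{final}) is a multiple of $D\iota$. By Lemma \ref{lemlin},
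\[
\Omega^{-1/2}R^T(\hat\theta_{TGMM},\hat Y)=P_\perp\Omega^{-1/2}R(\theta_0)+o_p(1).
\]
Lemma \ref{lemform}(i) gives the second limit.
\end{proof}
\end{appendices}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10, 647--671.
\item Davidian, M. and Carroll, R. J. (1987). Variance function estimation. \emph{Journal of the American Statistical Association} 82, 1079--1091.
\item Debarsy, N., Verardi, V. and Vermandele, C. (2025). Efficient parametric estimation of the spatial autoregressive model. LEM working paper 2025-03.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
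\item Francq, C. and Sucarrat, G. (2018). An exponential chi-squared QMLE for log-GARCH models via the ARMA representation. \emph{Journal of Financial Econometrics} 16, 129--154.
\item Francq, C., Wintenberger, O. and Zako\"ian, J.-M. (2013). GARCH models without positivity constraints: exponential or log GARCH? \emph{Journal of Econometrics} 177, 34--46.
\item Fuller, W. A. (1996). \emph{Introduction to Statistical Time Series}, 2nd ed. Wiley.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Jiang, W., Wang, Y., Wu, Z. and Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.
\item Jin, F. and Wang, Y. (2023). Consistent non-Gaussian pseudo maximum likelihood estimators of spatial autoregressive models. \emph{Econometric Theory}, published online.
\item Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. \emph{Journal of Econometrics} 104, 219--257.
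\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics} 1, 38--53.
\item Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.
\item Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. \emph{Journal of Econometrics} 137, 489--514.
\item Otto, P., Do\u{g}an, O., Ta\c{s}p{\i}nar, S., Schmid, W. and Bera, A. K. (2023). Spatial and spatiotemporal volatility models: a review. arXiv:2308.13061.
\item Robinson, P. M. (2010). Efficient estimation of the semiparametric spatial autoregressive model. \emph{Journal of Econometrics} 157, 6--17.
\item Sato, T. and Matsuda, Y. (2017). Spatial autoregressive conditional heteroskedasticity models. \emph{Journal of the Japan Statistical Society} 47, 221--236.
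\item Su, B., Zhu, F. and Zhu, K. (2023). Statistical inference for the logarithmic spatial heteroskedasticity model with exogenous variables. arXiv:2301.06658.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.
\end{list}
\end{document}
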